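# A SHORT PROOF OF PORTNOY'S CONSISTENCY THEOREM FOR *M*-ESTIMATORS OF $p$ REGRESSION PARAMETERS

Claude

*Autonomous unpublished manuscript*

Let $Y_i=x_i'\beta+R_i$, $i=1,\dots,n$, with fixed $x_i\in\mathbb R^p$ and i.i.d. errors. Portnoy (1984) proved that if $p(\log p)/n\to0$ then, with probability tending to one, the equation $\sum x_i\psi(Y_i-x_i'\hat\beta)=0$ has a root satisfying $\|\hat\beta-\beta\|^2=O_p(p/n)$. His conditions require a Lipschitz $\psi$ with locally positive mean slope, a centered and square integrable $\psi(R_i)$, and a design whose squared projections are uniformly nondegenerate and uniformly integrable. A short, self-contained proof is given here under the same conditions on $\psi$, the errors and the design, assuming only $p/n\to0$. It rests on one induction over the observations, closed by the parallelogram law. It uses no covering, exponential inequality, symmetrization or fixed point theorem, and no bound on the sample Hessian.

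*AMS subject classifications.* Primary 62F12; secondary 62F35, 62J05.

*Key words and phrases.* *M*-estimators, increasing dimension, consistency, robust regression, maximal inequality.

## 1. Introduction.

Suppose that for each $n$ the observations satisfy

$$Y_i=x_i'\beta+R_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $R_i$ are independent copies of a random variable $R$. The dimension $p$ and the nonrandom vectors $x_i\in\mathbb R^p$ may change with $n$. After a translation the true parameter is $0$, and the *M*-estimators associated with a function $\psi$ are the roots of

$$F(\beta)=\sum_{i=1}^n x_i\psi(R_i-x_i'\beta). \tag{1.2}$$

For continuous $\psi$, this is the gradient of

$$G(\beta)=\sum_{i=1}^n\int_0^{x_i'\beta}\psi(R_i-v)\,dv. \tag{1.3}$$

The study of these roots for growing $p$ began with Huber (1973), and Yohai and Maronna (1979) obtained norm consistency when $p^2/n\to0$. The main theorem of Portnoy (1984, Theorem 3.2) gives a root with $\|\hat\beta\|^2=O_p(p/n)$ when $p(\log n)/n\to0$, under conditions which allow $\psi$ to be unbounded and nonmonotone. His proof bounds the curvature of $G$ uniformly over points and directions, by an exponential inequality and two fine coverings. It then bounds $F(0)$ separately and appeals to a consequence of Brouwer's theorem.

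Results under other hypotheses were given by Welsh (1989), Mammen (1989), Bai and Wu (1994) and He and Shao (2000). In particular, Bai and Wu reach $p/n\to0$ for smooth convex losses. Smucler (2016) proves consistency for bounded losses and symmetric unimodal errors when $p/n\to0$, but his rate theorem again uses a curvature lemma like Portnoy's and assumes $p(\log n)/n\to0$. Uniform control of the sample curvature is also central for Loh (2017) and Mei, Bai and Montanari (2018), who treat random designs. A second line of work compares values of the objective function, combining symmetrization, the contraction inequality and a localization step. See van de Geer (2008) for convex Lipschitz losses, and Beyhum and Portier (2022) for nonconvex ones. Under Portnoy's conditions the loss need be neither convex nor Lipschitz.

The proof here also compares values. Near the origin, $G$ lies below a sum of independent centered Lipschitz functions minus a nonrandom quadratic. A single inequality for such sums (Lemma 3.1) bounds the mean square of a maximizer of $G$ over a small ball, and an interior maximizer is a root. Thus there is no separate treatment of score and curvature, and no preliminary consistency or peeling step. Under Portnoy's conditions, recalled in Section 2, this gives his theorem with $p/n\to0$ and an explicit bound for each $n$ (Theorem 3.2). The same lemma also yields his uniqueness statement (Corollary 3.3).

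The ideas behind Lemma 3.1 have known sources. Keeping a negative quadratic inside the maximum is the offset method of Liang, Rakhlin and Sridharan (2015), which Kanade, Rebeschini and Vaškevičius (2022) combine with contraction. The two-point comparison in (3.3) comes from the proof of the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12; Meir and Zhang, 2003). These tools, together with symmetrization, would give an inequality of the same kind. The simplification is to center each summand at a maximizer computed without it, after which one direct induction replaces all of them. The truncation (3.5) then makes the lemma applicable to unbounded $\psi$. None of the cited results is used in the proofs.

## 2. Conditions for consistency.

The conditions and their labels are those of Portnoy (1984), apart from the weaker restriction on $p$.

*Condition on $p$.* The limit statements assume $p/n\to0$. The bounds for fixed $n$ need no restriction.

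*Conditions on $R$ and $\psi$.*

**P1:** $\psi$ is absolutely continuous, $|\psi'|\le M$ for a constant $M$, $E\psi(R)=0$, $E\psi'(R)>0$, and $\sigma^2=E\psi^2(R)<\infty$.

**P2:** For some $b,c>0$, the function $H(r)=\inf\{\psi'(r-v):|v|\le c\}$ is measurable and $EH(R)\ge b$.

Put $m(v)=E\psi(R-v)$. For $|v|\le c$,

$$v\{\psi(R)-\psi(R-v)\}=v\int_0^v\psi'(R-w)\,dw\ge v^2H(R).$$

Hence P1 and P2 give

$$|m(v)|\le M|v|\ \text{ for all } v,\qquad v\,m(v)\le -bv^2\ \text{ for } |v|\le c. \tag{2.1}$$

*Conditions on the design.* Given $c$ and $C$, let $J(\beta,y)=\{i:|x_i'\beta|\le c,\ |x_i'y|\le C\}$.

**X1:** For each $c>0$ there exist $a,\delta,C>0$ such that $\sum_{i\in J(\beta,y)}(x_i'y)^2\ge an$ for all $n$, $\|\beta\|\le\delta$ and $\|y\|=1$.

**X2:** For each $c,\varepsilon>0$ there exist $\delta,C>0$ such that $\sum_{i\notin J(\beta,y)}(x_i'y)^2\le\varepsilon n$ for all $n$, $\|\beta\|\le\delta$ and $\|y\|=1$.

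Take $c$ from P2, then $a$ from X1, and set $\varepsilon=ab/(4M)$. Both conditions persist when $C$ is increased or $\delta$ is decreased. So there is a common pair $C,\delta$ with $\delta C\le c$ such that, for all $\beta$ in $\mathscr S=\{\beta:\|\beta\|\le\delta\}$ and all unit vectors $y$,

$$\sum_{i\in J(\beta,y)}(x_i'y)^2\ge an,\qquad \sum_{i\notin J(\beta,y)}(x_i'y)^2\le\varepsilon n. \tag{2.2}$$

These constants do not depend on $n$ and are fixed from now on. With $B=C^2+\varepsilon$, (2.2) gives $\sum_{i=1}^n(x_i'y)^2\le Bn$. Summing over the coordinate vectors $y$,

$$\sum_{i=1}^n\|x_i\|^2\le Bpn. \tag{2.3}$$

This is Portnoy's condition X4, which therefore need not be assumed. His condition X3, that $\max_i\|x_i\|^2=O(n^2)$, will not be used.

## 3. The consistency results.

**LEMMA 3.1.** *Let $T$ be a closed ball about the origin in $\mathbb R^p$. For each $i$, let the function $f_i:T\to\mathbb R$ and the vector $u_i\in\mathbb R^p$ depend measurably on $R_i$ alone, with $f_i(0)=0$ and $E\|u_i\|^2<\infty$. Suppose that for all $\beta,\gamma\in T$,*

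$$Ef_i(\beta)=0,\qquad |f_i(\beta)-f_i(\gamma)|\le|u_i'(\beta-\gamma)|.$$

*Then for every $\lambda>0$,*

$$E\max_{\beta\in T}\Big\{\sum_{i=1}^nf_i(\beta)-\lambda\|\beta\|^2\Big\}\le\frac1\lambda\sum_{i=1}^nE\|u_i\|^2. \tag{3.1}$$

**PROOF.** It will be shown by induction on $k$ that, for every $s\in\mathbb R^p$,

$$V_k(s)\equiv E\max_{\beta\in T}\Big\{\sum_{i\le k}f_i(\beta)+2s'\beta-\lambda\|\beta\|^2\Big\}\le\frac1\lambda\Big(\|s\|^2+\sum_{i\le k}E\|u_i\|^2\Big). \tag{3.2}$$

For $k=0$, complete the square. For $k\ge1$, fix $R_1,\dots,R_{k-1}$. Let $g(\beta)$ be the expression in braces with $f_k$ omitted, and let $\gamma$ maximize $g$ on $T$. Then for every $\beta\in T$,

$$\begin{aligned}
g(\beta)+f_k(\beta)-f_k(\gamma)&\le\tfrac12\{g(\beta)+g(\gamma)\}+|u_k'(\beta-\gamma)|\\
&\le\tfrac12\max_{z\in T}\{g(z)+2u_k'z\}+\tfrac12\max_{z\in T}\{g(z)-2u_k'z\}.
\end{aligned} \tag{3.3}$$

For the second inequality, take $z=\beta$ in one maximum and $z=\gamma$ in the other, according to the sign of $u_k'(\beta-\gamma)$.

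Maximize over $\beta$ and integrate over $R_k$. The term $f_k(\gamma)$ drops out, because $\gamma$ does not depend on $R_k$. Now integrate over $R_1,\dots,R_{k-1}$, which are independent of $u_k$, to get

$$V_k(s)\le\tfrac12E\{V_{k-1}(s+u_k)+V_{k-1}(s-u_k)\}.$$

Since $\frac12(\|s+u_k\|^2+\|s-u_k\|^2)=\|s\|^2+\|u_k\|^2$, the induction hypothesis gives (3.2). Take $k=n$ and $s=0$. □

**THEOREM 3.2.** *Assume* P1, P2, X1 *and* X2. *Let $\hat\beta$ be a measurable maximizer of $G$ over $\mathscr S$ (for instance, the lexicographically first), and put $K=64B(\sigma+2Mc)^2/(ab)^2$. Then for every $n$,*

$$E\|\hat\beta\|^2\le K\frac pn,\qquad P\{F(\hat\beta)\ne0\}\le P\{\|\hat\beta\|=\delta\}\le\frac K{\delta^2}\,\frac pn. \tag{3.4}$$

*In particular, if $p/n\to0$, then $\hat\beta$ is a root of $F$ with probability tending to one, and $\|\hat\beta\|^2=O_p(p/n)$.*

**PROOF.** Define

$$\eta_i(v)=\begin{cases}\psi(R_i-v)-m(v),&|v|\le c,\\ \psi(R_i),&|v|>c,\end{cases}\qquad f_i(\beta)=\int_0^{x_i'\beta}\eta_i(v)\,dv. \tag{3.5}$$

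For every $v$, $E\eta_i(v)=0$ and $|\eta_i(v)|\le|\psi(R_i)|+2Mc$. So Lemma 3.1 applies on $\mathscr S$ with $u_i=(|\psi(R_i)|+2Mc)x_i$.

The remainder $\psi(R_i-v)-\eta_i(v)$ equals $m(v)$ for $|v|\le c$, and its absolute value is at most $M|v|$ for all $v$. Its integral from $0$ to $t$ is therefore at most $-bt^2/2$ when $|t|\le c$, by (2.1), and at most $Mt^2/2$ for all $t$. Write $\beta\in\mathscr S$ as $\|\beta\|y$ with $\|y\|=1$. For $i\in J(0,y)$ one has $|x_i'\beta|\le\delta C\le c$, so (2.2) gives

$$G(\beta)-\sum_{i=1}^nf_i(\beta)\le\tfrac12(-ab+M\varepsilon)\,n\|\beta\|^2\le-2\lambda\|\beta\|^2,\qquad\lambda=\frac{abn}8. \tag{3.6}$$

Since $G(\hat\beta)\ge G(0)=0$, it follows that

$$\lambda\|\hat\beta\|^2\le\sum_{i=1}^nf_i(\hat\beta)-\lambda\|\hat\beta\|^2.$$

By Lemma 3.1 and (2.3),

$$E\|\hat\beta\|^2\le\lambda^{-2}\sum_{i=1}^nE\|u_i\|^2\le\lambda^{-2}(\sigma+2Mc)^2Bpn=Kp/n.$$

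Finally, $F=\nabla G$ vanishes at $\hat\beta$ unless $\|\hat\beta\|=\delta$, and Markov's inequality completes (3.4). □

This finishes the proof of the main theorem. The curvature of $G$ enters only if uniqueness is also wanted.

**COROLLARY 3.3.** *Assume* P1, P2, X1, X2 *and $p/n\to0$. With probability tending to one, $\hat\beta$ is the only root of $F$ in $\mathscr S$ and, if $\psi$ is nondecreasing, the only root in $\mathbb R^p$.*

**PROOF.** Apply Lemma 3.1 on the unit ball, this time with

$$f_i(y)=\{EH(R)-H(R_i)\}\min\{(x_i'y)^2,C^2\},\qquad u_i=4MCx_i,\qquad\lambda=\sqrt{pn}.$$

By (2.3), the nonnegative variable $Z=\max_{\|y\|\le1}\sum_if_i(y)$ satisfies

$$EZ\le(1+16M^2C^2B)\sqrt{pn}=o(n).$$

So the event $\{Z<abn/2,\ \|\hat\beta\|<\delta\}$ has probability tending to one. Suppose that it occurs.

Let $\beta\in\mathscr S$ and $\|y\|=1$. The quantity $(x_i'y)^2\psi'(R_i-x_i'\beta)+f_i(y)$ is at least $b(x_i'y)^2$ for $i\in J(\beta,y)$, and at least $-2M(x_i'y)^2$ for every $i$. Hence, by (2.2),

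$$\sum_{i=1}^n(x_i'y)^2\psi'(R_i-x_i'\beta)\ge abn-2M\varepsilon n-Z=\tfrac12abn-Z>0. \tag{3.7}$$

Along any segment in $\mathscr S$ with direction $y$, the function $y'F$ is absolutely continuous, and by (3.7) its derivative is negative almost everywhere. Thus $F$ has no root in $\mathscr S$ other than $\hat\beta$.

If $\psi$ is nondecreasing, then $G$ is concave and the roots of $F$ form a convex set. A second root would be joined to $\hat\beta$ by a segment of roots, which is impossible because $\hat\beta$ is interior to $\mathscr S$. □

**REMARKS.** (1) Neither the rate nor the growth condition can be improved under these hypotheses. Take $\psi(r)=r$ and standard normal errors. The unique root $\tilde\beta$ is the least squares estimator, and $Bn\|\tilde\beta\|^2\ge\sum_i(x_i'\tilde\beta)^2\sim\chi^2_p$. Norm consistency therefore forces $p/n\to0$.

(2) The proof of Theorem 3.2 uses P2 only through (2.1). If $\psi$ is differentiable at $R$ almost surely, then P1 and dominated convergence give $m'(0)=-E\psi'(R)<0$, so (2.1) holds for some $b,c>0$. In that case P2 may be omitted from the theorem.

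(3) For nonmonotone $\psi$, Theorem 3.2 is an existence statement, as Portnoy's theorem is. The ball $\mathscr S$ is centered at the true parameter, and $F$ may have other roots outside it.
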